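\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{\bf Dissipative Neural ODEs of Fixed Size Approximate Every Quadratically Dissipative System of Given Order on Finite Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NodeRENs are continuous-time neural networks whose contractivity and dissipativity are certified by a matrix inequality. We prove that they are universal approximators at a fixed size. Consider a nonlinear system with $n$ states, $m$ inputs and $p$ outputs that satisfies a strictly feasible incremental quadratic constraint, such as a gain bound or passivity, with a quadratic storage function. Let $q_0=\max\{m,p\}$. On any finite horizon, for bounded initial states and inputs of bounded amplitude and slew rate, the system is approximated to any accuracy by a NodeREN with $q_0$ neurons and $6n+9q_0+20$ states that is certified for the same constraint. The error is small in $L_2$, and uniformly small after an arbitrarily short transient. Higher accuracy costs only larger and more precise weights, which we do not bound. With strict dissipativity and a periodic bias, the approximation holds for all time. The result covers every slope-restricted activation $\sigma$ for which $\sigma$ or $\mathrm{id}-\sigma$ violates a doubling condition, including ReLU and $\tanh$. For constraints that involve the output, it fails for all other slope-restricted activations, at any size. The number of neurons is optimal, and at least $n$ states are necessary.
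\end{abstract}

\section{Introduction}

A learned dynamical model that is placed in a feedback loop should come with stability and robustness guarantees. Recurrent Equilibrium Networks (RENs)~\cite{revay} build such guarantees into the model. Martinelli, Galimberti, Manchester, Furieri and Ferrari-Trecate~\cite{noderen} carried this approach over to Neural Ordinary Differential Equations (Neural ODEs)~\cite{chen}. Their NodeRENs are linear systems in feedback with scalar neurons. Once the numbers of states and neurons are chosen, an unconstrained parameter vector produces a contracting or dissipative model. The work~\cite{noderen} does not determine which systems these models can learn, or how large the architecture must be.

Continuous-time recurrent networks approximate general systems on finite horizons~\cite{funahashi,lanthaler}, and stable systems for all time~\cite{hanson}. These theorems do not preserve a prescribed gain bound or passivity. For static vector-valued maps, approximation with a certified Lipschitz bound was recently established by Goujon~\cite{goujon} and by Murari, Furuya and Sch\"onlieb~\cite{murari}. In all these results the network grows as the error decreases.

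Approximation at a fixed size is known for feedforward networks with special activations~\cite{maiorov,yarotsky,zhang}, and Yarotsky~\cite{yarotsky} showed that it is impossible for such networks with ReLU or $\tanh$. A fixed polynomial ODE can follow any continuous function of time~\cite{bournez}, and a fixed ReLU recurrent network can approximate a static function by running longer~\cite{abadie}. Another line of work lets one neuron do the job of many through delay lines and modulated connections~\cite{appeltant,stelzer}. None of these constructions carries a dissipativity certificate. We know of no earlier finite-dimensional family of certified models that approximates all quadratically dissipative systems of a given order.

\subsection{Contributions}

We show that NodeRENs are such a family. On finite horizons and bounded sets of experiments, $q_0=\max\{m,p\}$ neurons and $6n+9q_0+20$ states suffice to approximate every $n$-state system that is incrementally dissipative with a quadratic storage function. The supply rate, assumed concave in the output and strictly feasible, is preserved exactly. In the single-input single-output case, one ReLU and $6n+29$ states therefore suffice for every target and every accuracy. This has no counterpart for discrete-time ReLU RENs. We also prove that fewer neurons never suffice, that the linear dependence on $n$ is necessary, and we identify exactly which activations work when the supply rate involves the output.

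The proof uses several known ideas: Fitzpatrick's convex representation of monotone operators~\cite{fitzpatrick} (related interpolants appear in~\cite{goujon,murari}), the storage of many numbers in one irrational winding of a torus~\cite{yarotsky,zhang}, and the reshaping of a nonlinearity by dither~\cite{zames}. The resulting model is a passive linear network closed by one element per port, as in Darlington synthesis~\cite{darlington}. The new step is to encode a polyhedron with arbitrarily many faces in the frequencies of a fixed number of passive oscillators.

Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:main} states the theorems. Section~\ref{sec:id} gives consequences for system identification, and Section~\ref{sec:concl} concludes. The Appendix contains the proofs.

\subsection{Notation}

The Euclidean norm is $|\cdot|$, the standard basis vectors are $e_c$, the vector of ones is $\mathbf 1$, and $j$ is the imaginary unit. We regard $\C^k$ as $\R^{2k}$, with $\ip{z}{z'}=\operatorname{Re}\sum_h z_h\overline{z'_h}$. The prefix $\Delta$ denotes the difference of a quantity at two points or along two trajectories. The set $\mathcal U_M$ consists of the $M$-Lipschitz signals $u:[0,\infty)\to\R^m$ with $|u(t)|\le M$.

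\section{Problem Formulation}\label{sec:problem}

The target is a system of order $n$,
\begin{equation}\label{eq:target}
\dot x=f(x,u),\qquad y=g(x,u),\qquad x(0)=x_0,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, $n,m,p\ge1$, and $f,g$ are locally Lipschitz. An incremental Integral Quadratic Constraint (IQC) is specified by a supply rate
\[
s(u,y)=y^\top Qy+2u^\top Sy+u^\top Ru .
\]

\begin{assumption}\label{as:supply}
$Q=Q^\top\preceq0$, $R=R^\top$, and there is a matrix $D$ such that $s(u,Du)>0$ for all $u\ne0$.
\end{assumption}

Positive $L_2$-gain bounds, passivity, input passivity and output passivity all satisfy this assumption.

\begin{definition}
System \eqref{eq:target} is \emph{quadratically dissipative} if there are $P\succ0$ and $\delta_0\ge0$ such that, for any two points $(x,u)$ and $(x',u')$,
\begin{equation}\label{eq:diss}
2\Delta x^\top P\Delta f\le s(\Delta u,\Delta g)-\delta_0\bigl(|\Delta x|^2+|\Delta u|^2\bigr).
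\end{equation}
It is \emph{strictly} quadratically dissipative if one can take $\delta_0>0$.
\end{definition}

A NodeREN~\cite{noderen} with $N$ states and $q$ neurons is the system
\begin{equation}\label{eq:ren}
\begin{bmatrix}\dot\xi\\ v\\ \hat y\end{bmatrix}
=\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}
\begin{bmatrix}\xi\\ w\\ u\end{bmatrix}
+\begin{bmatrix}b_x\\ b_v\\ b_y\end{bmatrix},
\qquad w=\sigma(v),
\end{equation}
with $\xi\in\R^N$, $v,w\in\R^q$, $D_{11}$ strictly lower triangular, and $\sigma$ acting on each entry.

\begin{assumption}\label{as:slope}
Both $\sigma$ and $\bar\sigma=\mathrm{id}-\sigma$ are nondecreasing. Equivalently, the slopes of $\sigma$ lie in $[0,1]$.
\end{assumption}

The model is an \emph{IQC-NodeREN} if there are $\hat P\succ0$ and a diagonal $\Lambda\succ0$ such that
\begin{equation}\label{eq:lmi}
2\Delta\xi^\top\hat P\Delta\dot\xi+2\Delta w^\top\Lambda(\Delta v-\Delta w)<s(\Delta u,\Delta\hat y)
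\end{equation}
for all $(\Delta\xi,\Delta w,\Delta u)\ne0$, where $(\Delta\dot\xi,\Delta v,\Delta\hat y)$ is given by the linear part of \eqref{eq:ren}. It is a \emph{C-NodeREN} if the left-hand side is negative for $\Delta u=0$ and $(\Delta\xi,\Delta w)\neq0$. These are the matrix inequalities of~\cite[Theorems 1 and 2]{noderen}. They imply the incremental IQC and contractivity, respectively, for all inputs. Every IQC-NodeREN is a C-NodeREN, and is strictly quadratically dissipative.

\begin{definition}\label{def:close}
Let $M>0$ and $0<\eps<T\le\infty$. A NodeREN is \emph{$(M,T,\eps)$-close} to \eqref{eq:target} if there is a matrix $E$ such that, for all $|x_0|\le M$ and $u\in\mathcal U_M$, its output from $\xi(0)=Ex_0$ satisfies
\[
\int_0^\eps|\hat y-y|^2dt\le\eps,\qquad |\hat y(t)-y(t)|\le\eps\quad\text{for }\eps\le t\le T .
\]
The architecture $(\sigma,N,q)$ is \emph{universal for order $n$} if, for every quadratically dissipative system of order $n$ and all $M,\eps$ and finite $T$, it contains an $(M,T,\eps)$-close IQC-NodeREN.
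\end{definition}

The architecture is thus chosen before the target and the accuracy. All our constructions use $Ex_0=(x_0,0)$, which is the zero augmentation of~\cite{dupont} adopted in~\cite{noderen}.

\section{Universality of NodeRENs of Fixed Size}\label{sec:main}

Assumptions~\ref{as:supply} and~\ref{as:slope} hold from now on, and $q_0=\max\{m,p\}$. The activation enters through the condition of Beurling and Ahlfors~\cite{beurling}.

\begin{definition}
A nondecreasing function $\phi:\R\to\R$ is \emph{doubling} if there is $H_0$ such that
\[
|\phi(v+h)-\phi(v)|\le H_0\,|\phi(v)-\phi(v-h)|\qquad\text{for all }v,h\in\R .
\]
The activation $\sigma$ is \emph{rectifying} if at least one of $\sigma$ and $\bar\sigma$ is not doubling.
\end{definition}

A nonconstant $\phi$ that is bounded on a half-line is not doubling: fix $v+h$ and send $v$ to infinity along that half-line. Hence ReLU, $\tanh$, softplus and the logistic function are rectifying. An activation whose slopes lie in a compact subinterval of $(0,1)$ is not.

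\subsection{Sufficient Architectures}

We first allow $b_v$ to vary with time. The bias does not appear in \eqref{eq:lmi}, so the guarantees are unaffected.

\begin{theorem}\label{th:alltime}
Let $\sigma$ be rectifying and let \eqref{eq:target} be strictly quadratically dissipative. For all $M,\eps>0$ there is an IQC-NodeREN with $q_0$ neurons, at most $6n+7q_0+10$ states, $D_{11}=0$ and a periodic bias $b_v(t)$ that is $(M,\infty,\eps)$-close to \eqref{eq:target}. The bias is a trigonometric polynomial with at most $q_0+5$ positive frequencies.
\end{theorem}

The proof is in Appendices~\ref{ap:lemmas} and~\ref{ap:alltime}. In outline, finitely many samples of the target are reproduced by a passive linear system constrained to a polyhedron. The number of faces grows with the accuracy, but the dimension does not. Each complex coordinate is then carried by an oscillator, and the neurons read the sum of the oscillators. The bias keeps the neurons off except at finitely many phases in each period. At each of these phases a neuron enforces one linear inequality, whose normal is determined by the positions of the oscillators. By Kronecker's theorem, a choice of frequencies sets all these normals at once.

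On a finite horizon, additional states can generate the bias. This gives the main result, proved in Appendix~\ref{ap:finite}.

\begin{theorem}\label{th:main}
If $\sigma$ is rectifying, $q\ge q_0$ and $N\ge6n+9q_0+20$, then $(\sigma,N,q)$ is universal for order $n$. The approximating IQC-NodeRENs have constant biases and $D_{11}=0$.
\end{theorem}

In particular, this one architecture approximates every $n$-state IQC-NodeREN, whatever its width, depth and activation.

\begin{remark}
The models are reached by the unconstrained parametrization of~\cite[Theorem 4]{noderen}, for suitable small values of its three regularization constants. In the notation of Appendix~\ref{ap:alltime}, their feedthrough is $D_0+L_Q^{-1}\tilde FL_R$, where $\tilde F$ is the leading $p\times m$ block of $-\kappa I$ and $0<\kappa<1$. This is the form used there, and the other formulas of that parametrization can be solved for the free parameters whenever \eqref{eq:lmi} holds.
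\end{remark}

\subsection{Necessary Conditions}

\begin{theorem}\label{th:nec}
If $(\sigma,N,q)$ is universal for order $n$, then
\begin{enumerate}
\item $q\ge q_0$;
\item $N\ge n$;
\item $\sigma$ is rectifying, provided that $(Q,S)\ne(0,0)$.
\end{enumerate}
Statement 1 remains true if $N$ may depend on the target and on $(M,T,\eps)$, statement 2 if $q$ may, and statement 3 if both may. Statements 1 and 2 also hold for models that do not satisfy \eqref{eq:lmi}.
\end{theorem}

The proof is in Appendix~\ref{ap:nec}. For $(Q,S)\ne(0,0)$, Theorems~\ref{th:main} and~\ref{th:nec} give a dichotomy. For each activation and each number of neurons, either $6n+9q_0+20$ states give universality, or no number of states does.

\begin{remark}
Theorem~\ref{th:main} needs both continuous time and a finite horizon. In a discrete-time ReLU REN with $q$ neurons, the first output is given by one of at most $2^q$ affine functions of the first input. The same holds for the steady-state response of a ReLU C-NodeREN with constant biases, because the matrix inequality makes the equilibrium equations nonsingular for each activation pattern. Among any $2^{q+1}+1$ inputs on a line, three then share an affine function. Hence neither model can approximate a strictly convex static response arbitrarily well.
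\end{remark}

\section{Consequences for System Identification}\label{sec:id}

The case study in~\cite{noderen} fits a contracting model to a pendulum, which is not globally contracting. On a finite horizon this costs no accuracy, even at a fixed size.

\begin{corollary}\label{co:any}
Let $\sigma$ be rectifying and $T$ finite. Let \eqref{eq:target} be any system whose trajectories for $|x_0|\le M$ and $u\in\mathcal U_M$ are uniformly bounded on $[0,T]$. For every $\eps\in(0,T)$, some C-NodeREN with $q_0$ neurons and $6n+9q_0+26$ states is $(M,T,\eps)$-close to it.
\end{corollary}

For example, two neurons and $56$ states suffice for every such planar autonomous system with both states measured. Since the error is uniform on $[\eps,T]$, the sampling times in that interval may be arbitrary.

The work~\cite{noderen} also asks how NodeRENs generalize. The next result shows that counting parameters cannot answer this question.

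\begin{corollary}\label{co:shatter}
Fix an architecture as in Theorem~\ref{th:main}. There is $c>0$ such that, for all small $\eps$, there are at least $c\,\eps^{-(n+m)}$ experiments $(x_0^l,u^l)$ with $|x_0^l|\le1$ and constant inputs $|u^l|\le1$ that have the following property. For every choice of signs $\omega_l\in\{-1,1\}$, some IQC-NodeREN of this architecture, started at $(x_0^l,0)$, satisfies
\[
\omega_l\,e_1^\top\bigl(\hat y^l(1)-Du^l\bigr)\ge\eps\qquad\text{for all }l .
\]
\end{corollary}

The fat-shattering dimension of this finite-dimensional certified class therefore grows at least as fast as that of the Lipschitz functions of $n+m$ variables. Both corollaries are proved in Appendix~\ref{ap:cor}.

\section{Conclusions}\label{sec:concl}

On finite horizons and bounded sets of experiments, a NodeREN with $\max\{m,p\}$ rectifying neurons and linearly many states approximates every quadratically dissipative system of a given order, with a certificate for the same supply rate. The conditions on the number of neurons and, when the supply rate involves the output, on the activation are sharp.

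These are existence results. The construction uses very high frequencies and finely tuned weights, and we do not claim that gradient descent finds them or that the models are cheap to integrate. We also make no claim about preserving the IQC of targets that have only nonquadratic storage functions. Approximation rates under a bound on the weights, and the exact minimal number of states, are left open.

\appendix
\section{Technical Lemmas}\label{ap:lemmas}

In Appendices~\ref{ap:lemmas}--\ref{ap:finite}, $\sigma$ is rectifying and $q=q_0$. A function is \emph{admissible} if it has the form
\begin{equation}\label{eq:adm}
\varphi(e)=\alpha\bigl(\phi(v_0+\beta e)-\phi(v_0)\bigr),\qquad \phi\in\{\sigma,\bar\sigma\},\quad\alpha\beta>0 .
\end{equation}
Admissible functions are nondecreasing, globally Lipschitz, and vanish at $0$. They come arbitrarily close to an ideal diode.

\begin{lemma}\label{le:corner}
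For every integer $H\ge1$ there is an admissible $\varphi$ with $\varphi(1/H)=H$ and $\varphi(-H)\ge-H^{-2}$.
\end{lemma}

\begin{proof}
Take $\phi\in\{\sigma,\bar\sigma\}$ not doubling, and $v,h$ violating the doubling inequality for $H_0=(H^3+1)^{H^2}$. The function $F(e)=|\phi(v+he)-\phi(v-h)|$ is nondecreasing for $e\ge-1$, and $F(1)>H_0F(0)$. Divide $[0,1]$ into $H^2$ equal intervals. On one of them, say $[e',e'']$, we have $F(e'')>(H^3+1)F(e')$. Set
\[
v_0=v+he',\qquad\beta=h/H,\qquad\alpha=\frac{H\operatorname{sign}h}{F(e'')-F(e')} .
\]
Then $\varphi(1/H)=H$ and $\varphi(-H)=|\alpha|\,(F(e'-1)-F(e'))\ge-|\alpha|F(e')\ge-H^{-2}$.
\end{proof}

The next lemma produces many independent phases from four frequencies.

\begin{lemma}\label{le:zeros}
Let $L$ be an odd prime. There are nonnegative trigonometric polynomials $\Pi_1,\dots,\Pi_q$, with frequencies in $\{0,1,\frac{L-1}2,\frac{L+1}2,L\}$, each having exactly $L$ zeros modulo $2\pi$, such that these $qL$ zeros and $2\pi$ are linearly independent over $\mathbb Q$.
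\end{lemma}

\begin{proof}
For $\lambda\in\C$ with $|\lambda|<1$, let $F_\lambda(\theta)=\sin(L\theta/2)-\operatorname{Im}(\lambda e^{j\theta/2})$. Its square has the stated frequencies. The function $F_\lambda$ changes sign between $(2k-1)\pi/L$ and $(2k+1)\pi/L$ for $k=0,\dots,L-1$. Moreover, $e^{jL\theta/2}F_\lambda(\theta)$ is a polynomial of degree $L$ in $e^{j\theta}$. So each of these intervals contains exactly one zero $\theta_k(\lambda)$, this zero is simple, and there are no others modulo $2\pi$. By the implicit function theorem, $\theta_k$ is real-analytic and
\[
\theta_k(\lambda)=\frac{2\pi k}{L}+\frac2L\operatorname{Im}(\lambda\varpi^k)+O(|\lambda|^2),
\]
where $\varpi=-e^{j\pi/L}$ is a primitive $L$-th root of unity.

Put $\Pi_c(\theta)=F_{\lambda_c}(\theta-\vartheta_c)^2$. For integers $n_{ck}$, consider the real-analytic function
\[
(\lambda_c,\vartheta_c)_{c=1}^q\longmapsto\sum_{c,k}n_{ck}\bigl(\theta_k(\lambda_c)+\vartheta_c\bigr).
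\]
If it is constant, then $\sum_kn_{ck}\varpi^k=0$ and $\sum_kn_{ck}=0$ for each $c$. The minimal polynomial of $\varpi$ is $1+X+\dots+X^{L-1}$, so the first identity makes $n_{ck}$ independent of $k$. The second then gives $n_{ck}=0$. Hence, for each nonzero $(n_{ck})$, the function takes values in $2\pi\mathbb Z$ only on a null set. Choose the parameters outside these countably many null sets.
\end{proof}

For the remaining lemmas let $n$ be even, and set
\[
K=\tfrac32n+q+1,\qquad\cZ=\R^q\times\C^{2K+q},\qquad\dim_\R\cZ=6n+7q+4 .
\]
Write $z\in\cZ$ as $(a,x,\zeta)$, with $a\in\R^q$ and $x\in\C^{n/2}\cong\R^n$. Let $J$ be the skew-symmetric map that multiplies the first $q+n+1$ entries of $\zeta$ by $j$ and all other entries of $z$ by zero. Let
\[
\cT=\bigl\{(e_c,\gamma)\in\cZ:\ 1\le c\le q,\ |\gamma_h|=1\text{ for all }h\bigr\},
\]
and call $c$ the \emph{channel} of such a vector. A \emph{$\cT$-polyhedron} is given by finitely many inequalities $\ip{\psi_i}{z}\le d_i$ with $\psi_i\in\cT$. A \emph{normal} at one of its points is a nonnegative combination of those $\psi_i$ whose inequalities are tight there.

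\begin{lemma}\label{le:lift}
Let finitely many $X_l,Y_l\in\R^{q+n}$ satisfy $\ip{X_l-X_k}{Y_l-Y_k}\ge0$ for all $l,k$. There are a $\cT$-polyhedron, points $z_l=(X_l,\zeta_l)$ in it, and $\nu^\circ\in\cZ$ such that
\[
\nu_l=(Y_l,0)+Jz_l+\nu^\circ
\]
is a normal at $z_l$ for every $l$. All complex entries of $\nu^\circ$ except the last $q$ are zero.
\end{lemma}

\begin{proof}
Put $\chi_l=\ip{X_l}{Y_l}$ and $\gamma_l=\bigl((X_l,\chi_l)+j(Y_l,1)\bigr)/\sqrt2\in\C^{q+n+1}$. In $\cZ_0=\R^q\times\C^K$ define $\bar X_l=(X_l,\gamma_l)$ and $\bar Y_l=(Y_l,j\gamma_l)$. Since $2\ip{\gamma_l}{j\gamma_k}=\ip{Y_l}{X_k}-\ip{X_l}{Y_k}+\chi_k-\chi_l$,
\begin{equation}\label{eq:fitz}
\ip{\bar X_l}{\bar Y_k}-\chi_k=-\tfrac12\ip{X_l-X_k}{Y_l-Y_k}\le0,
\end{equation}
with equality for $k=l$.

It remains to replace the vectors $\bar Y_k$ by elements of $\cT$. Define $\cE:\cZ_0\to\cZ$ and its adjoint by
\[
\cE(a,\gamma)=(a,\gamma,\gamma,2a),\qquad
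\cE^*(a,\gamma,\gamma',\gamma'')=(a+2\operatorname{Re}\gamma'',\ \gamma+\gamma') .
\]
We need two facts.

First, $\cE^*(\cT)$ contains the unit ball. Indeed, sums of two unimodular numbers fill the disc of radius $2$, and the vectors $e_1+2\operatorname{Re}\gamma''$ cover $[-1,1]^q$.

Second, $\cT\cap\ker\cE^*$ spans $\ker\cE^*$. This set consists of the vectors $(e_c,\gamma,-\gamma,\gamma'')$ with $|\gamma_h|=1$, $\gamma''_c=-\frac12\pm j\frac{\sqrt3}2$, and $\gamma''_{c'}=\pm j$ for $c'\ne c$. Their differences span all $(0,\gamma,-\gamma,0)$ and all $(0,0,0,je_c)$. Their span therefore also contains all $(e_c,0,0,-e_c/2)$, and these vectors together span the kernel. Fix a finite spanning subset $\mathcal H\subset\cT\cap\ker\cE^*$ that is invariant under $\gamma\mapsto-\gamma$.

Take $\mu>\max_k|\bar Y_k|$ and $\psi_k\in\cT$ with $\cE^*\psi_k=\bar Y_k/\mu$. Define the polyhedron by $\ip{\psi_k}{z}\le\chi_k/\mu$ for all $k$, and $\ip{\psi}{z}\le0$ for $\psi\in\mathcal H$. By \eqref{eq:fitz} it contains $z_l=\cE\bar X_l$. At this point the inequality with index $l$ and all those from $\mathcal H$ are tight.

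The vector $(Y_l,0)+Jz_l=(\bar Y_l,0,0)$ differs from $\mu\psi_l$ by an element of $\ker\cE^*$, hence by a linear combination of $\mathcal H$. Adding $\nu^\circ=\mu_0\sum_{\psi\in\mathcal H}\psi$ with $\mu_0$ large makes all coefficients nonnegative, for every $l$. The symmetry of $\mathcal H$ gives the last claim.
\end{proof}

Given integers $k_1,\dots,k_{2K+q}$, let $U(\theta)$ be the rotation of $\cZ$ that fixes $a$ and multiplies the $h$-th complex entry by $e^{jk_h\theta}$. Let $B:\R^q\to\cZ$ have columns $(e_c,\mathbf 1)$. For a $2\pi$-periodic $b:\R\to\R^q$ and an admissible $\varphi$, put
\begin{equation}\label{eq:N}
\cN(z,\theta)=U(\theta)^\top B\,\varphi\bigl(B^\top U(\theta)z+b(\theta)\bigr),\qquad
\bar\cN(z)=\frac1{2\pi}\int_0^{2\pi}\cN(z,\theta)\,d\theta .
\end{equation}

\begin{lemma}\label{le:encode}
Let $\nu_l$ be normals at finitely many points $z_l$ of a $\cT$-polyhedron, and let $0<\rho\le1$. There are integers $k_h$, a trigonometric polynomial $b$ with at most five positive frequencies, an admissible $\varphi$, and points $z_l'$ such that $|z_l'-z_l|\le\rho$ and $|\bar\cN(z_l')-\nu_l|\le\rho$ for all $l$.
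\end{lemma}

\begin{proof}
Add inequalities that are slack at all $z_l$, so that each channel has exactly $L$ inequalities for some odd prime $L$. Match the inequalities $i$ of channel $c$ with the zeros $\theta_i$ of $\Pi_c$ from Lemma~\ref{le:zeros}. Write $\nu_l=\sum_i\mu_{li}\psi_i$ as in the definition of a normal, and let $\bar\mu=\max_l\sum_i\mu_{li}$. Then
\begin{equation}\label{eq:normal}
\ip{\nu_l}{z-z_l}=\sum_i\mu_{li}\bigl(\ip{\psi_i}{z}-d_i\bigr).
\end{equation}
Fix $\epsilon>0$ with $5\epsilon\bar\mu+2q\epsilon^2<\rho^2/4$, and fix $d>\max_i|d_i|$.

\emph{The frequencies.} Kronecker's theorem~\cite{hardy} states that, when the $\theta_i$ and $2\pi$ are rationally independent, the vectors $(e^{jk\theta_i})_i$ with $k\in\mathbb Z$ are dense in the torus. Apply it once for each $h$, so that $e^{-jk_h\theta_i}$ is close to the $h$-th complex entry of $\psi_i$ for all $i$. Apply it once more, so that $d\cos(k_0\theta_i)$ is close to $-d_i$ for all $i$. Set
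\[
b_c(\theta)=d\cos(k_0\theta)-\Theta\,\Pi_c(\theta),\qquad V_c(z,\theta)=\bigl(B^\top U(\theta)z+b(\theta)\bigr)_c .
\]
If the approximations are close enough then, whatever $\Theta$ is,
\begin{equation}\label{eq:kron}
\bigl|V_c(z,\theta_i)-(\ip{\psi_i}{z}-d_i)\bigr|\le\epsilon
\end{equation}
whenever $i$ has channel $c$ and $z$ is within distance $1$ of some $z_l$.

\emph{The bias.} Let $z_l^-=z_l-2\epsilon(\mathbf 1,0)$, which satisfies $|z_l^--z_l|<\rho$. By \eqref{eq:kron}, $V_c(z_l^-,\cdot)\le-\epsilon$ at every zero of $\Pi_c$. By compactness we can fix $\Theta$ so large that $V_c(z_l^-,\theta)\le0$ for all $c,l,\theta$. The $\theta$-derivatives of $V_c$ are now bounded for $z$ within distance $1$ of the $z_l$. Hence there is $\ell>0$ such that, for these $z$, $V_c(z,\theta_i)\ge2\epsilon$ implies $V_c(z,\cdot)\ge\epsilon$ on an arc of length $2\pi\ell$.

\emph{The neuron.} Take $\varphi$ from Lemma~\ref{le:corner} with $H$ large, and let $\Phi(e)=\int_0^e\varphi$. Then $\Phi\ge0$, $\Phi\le1/H$ on $[-H,0]$, and $\Phi(e)\ge He-1$ for $e\ge0$. The map $\bar\cN$ is the gradient of $\Psi(z)=\frac1{2\pi}\int_0^{2\pi}\sum_c\Phi(V_c(z,\theta))\,d\theta$. Consider
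\[
F_l(z)=\Psi(z)-\ip{\nu_l}{z-z_l}+\tfrac12|z-z_l|^2 .
\]
For large $H$ we have $F_l(z_l^-)\le q/H+2\epsilon\bar\mu+2q\epsilon^2$. Now let $|z-z_l|=\rho$. If $\ip{\psi_i}{z}-d_i\le3\epsilon$ for all $i$, then \eqref{eq:normal} gives $F_l(z)\ge\rho^2/2-3\epsilon\bar\mu$. Otherwise \eqref{eq:kron} and the choice of $\ell$ give $F_l(z)\ge\ell(H\epsilon-1)-|\nu_l|$. For large $H$, both lower bounds exceed $F_l(z_l^-)$. So $F_l$ attains its minimum over the ball $|z-z_l|\le\rho$ at an interior point $z_l'$, where $\bar\cN(z_l')-\nu_l=z_l-z_l'$.
\end{proof}

\section{Proof of Theorem~\ref{th:alltime}}\label{ap:alltime}

We choose three small parameters in the order $\eta,\rho,\tau$.

\emph{Step 1: normalization.} By \eqref{eq:diss} and $Q\preceq0$,
\[
2x^\top Pf(x,u)\le-\delta_0|x|^2+2x^\top Pf(0,u).
\]
Hence the pairs $(x(t),u(t))$ with $t\ge0$, $|x_0|\le M$ and $u\in\mathcal U_M$ form a bounded set. Let $\cK$ be its closed unit neighborhood. Both $f$ and $g$ are Lipschitz on $\cK$.

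For small $\delta_1>0$, completing the square gives
\[
s(u,y)-\delta_1|y|^2=|L_Ru|^2-|L_Q(y-D_0u)|^2 .
\]
Here $L_Q$ is invertible because $Q-\delta_1I\prec0$, and $L_R$ is invertible by Assumption~\ref{as:supply}. Take $\kappa<1$ close to $1$, and use $P^{1/2}x$, $\kappa L_Ru$ and $L_Q(y-D_0u)$ as the new state, input and output. Add ignored inputs and zero outputs so that both have dimension $q$. If $n$ is odd, add a state obeying $\dot x=-x$, started at $0$. Extend $\cK$ by unit balls in the added state and input coordinates, and keep the old names.

Since $\delta_0>0$ and $g$ is Lipschitz on $\cK$, for $\delta_1$ and $1-\kappa$ small there is $\delta_2>0$ such that
\begin{equation}\label{eq:normalized}
2\ip{\Delta x}{\Delta f}\le|\Delta u|^2-|\Delta g|^2-\delta_2\bigl(|\Delta x|^2+|\Delta u|^2\bigr)\qquad\text{on }\cK .
\end{equation}
The set $\cK$ contains the $2r_0$-neighborhood of the trajectories for some $r_0>0$.

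It suffices to approximate the normalized system by a NodeREN for which the left-hand side of \eqref{eq:lmi} is at most
\begin{equation}\label{eq:goal}
|\Delta u|^2-|\Delta\hat y|^2-c_0\bigl(|\Delta\xi|^2+|\Delta w|^2\bigr),\qquad c_0>0 .
\end{equation}
Indeed, setting the added inputs to zero and discarding the added outputs preserves this bound. In the original variables it implies \eqref{eq:lmi}, with strictness in $\Delta u$ because $\kappa<1$.

\emph{Step 2: the static map.} For $(x,u)\in\cK$ and $y=g(x,u)$, set
\[
X=\Bigl(\frac{u+y}{\sqrt2},\,x\Bigr),\qquad Y=\Bigl(\frac{u-y}{\sqrt2},\,-f(x,u)\Bigr)-\delta X .
\]
By \eqref{eq:normalized}, $\ip{\Delta X}{\Delta Y}\ge\frac{\delta_2}2(|\Delta x|^2+|\Delta u|^2)-\delta|\Delta X|^2$. Fix $0<\delta\le\min\{1,\delta_2/2\}$ so small that this is nonnegative on $\cK$.

Let $(x_l,u_l)$ be a finite $\eta$-net of $\cK$, with values $f_l,y_l,X_l,Y_l$. Apply Lemma~\ref{le:lift}, and then Lemma~\ref{le:encode} with $\rho\le\delta$. In the coordinates $(a,x,\zeta)$, let $G=\operatorname{diag}((1+\delta)I,\delta I,\rho I)$ and
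\[
\cA(z,\theta)=(G-J)z+\cN(z,\theta)-\nu^\circ .
\]
Let $\bar\cA(z)$ be its average over $\theta$. Both maps are globally Lipschitz in $z$. Since $J$ is skew-symmetric and $\varphi$ is nondecreasing, both satisfy
\begin{equation}\label{eq:mono}
\ip{\Delta z}{\Delta\cA}\ge\ip{\Delta z}{G\Delta z}\ge\rho|\Delta z|^2 .
\end{equation}
By the definitions of $X_l$, $Y_l$ and $\nu_l$,
\[
(G-J)z_l+\nu_l-\nu^\circ=(\sqrt2u_l,-f_l,\rho\zeta_l).
\]
Write $z_l'=(a_l',x_l',\zeta_l')$, $\bar\cA(z_l')=(\sqrt2u_l',-f_l',r_l)$ and $y_l'=\sqrt2a_l'-u_l'$. The points $z_l$ do not depend on $\rho$, and $\|G-J\|\le2$. Therefore $r_l=O(\rho)$, and $(x_l',u_l',f_l',y_l')$ is within $O(\rho)$ of $(x_l,u_l,f_l,y_l)$. Fix $\rho$ so small that this distance and $|r_l|^2/(4\rho)$ are at most $\eta$ for all $l$.

\emph{Step 3: the reduced model.} A Lipschitz, strongly monotone map of a Euclidean space has a Lipschitz inverse. Hence, for every $(x,u)$, there is a unique $Z(x,u)=(a,x,\zeta)$ such that
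\[
\bar\cA(Z(x,u))=(\sqrt2u,\,-\hat f(x,u),\,0)
\]
for some vector $\hat f(x,u)$. The maps $Z$ and $\hat f$ are globally Lipschitz. Put $\hat g(x,u)=\sqrt2a-u$.

Apply the first inequality of \eqref{eq:mono} to $Z(x,u)$ and $z_l'$. We have $-\ip{\Delta\zeta}{r_l}-\rho|\Delta\zeta|^2\le|r_l|^2/(4\rho)$, and
\begin{equation}\label{eq:port}
2\sqrt2\ip{\Delta a}{\Delta u}-2|\Delta a|^2=|\Delta u|^2-|\sqrt2\Delta a-\Delta u|^2 .
\end{equation}
It follows that
\begin{equation}\label{eq:compare}
\ip{x-x_l'}{\hat f(x,u)-f_l'}+\tfrac12|\hat g(x,u)-y_l'|^2\le\tfrac12|u-u_l'|^2+\eta .
\end{equation}

In the rest of this step, $C$ denotes constants independent of $\eta$ and $\rho$, and $\sqrt\eta\le\min\{r_0,1/4\}$. Let $(x,u)$ be within $r_0$ of the trajectories. Take a unit vector $e$ with $\ip{e}{\hat f-f}=|\hat f-f|$ at $(x,u)$, and choose $(x_l,u_l)$ within $\eta$ of $(x-\sqrt\eta\,e,u)\in\cK$. Then
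\[
|x-x_l'-\sqrt\eta\,e|\le2\eta,\qquad|u-u_l'|\le2\eta,\qquad|f-f_l'|+|g-y_l'|\le C\sqrt\eta .
\]
Now \eqref{eq:compare} gives $\frac12\sqrt\eta\,|\hat f-f|+\frac12|\hat g-y_l'|^2\le C\eta$. Hence $|\hat f-f|+|\hat g-g|\le C\sqrt\eta$ at $(x,u)$.

Let $\dot{\hat x}=\hat f(\hat x,u)$ with $\hat x(0)=x_0$. As long as $|\hat x-x|\le r_0$, \eqref{eq:normalized} gives $\frac d{dt}|\hat x-x|\le-\delta|\hat x-x|+C\sqrt\eta$ almost everywhere. For small $\eta$ the distance therefore never reaches $r_0$, and
\begin{equation}\label{eq:reduced}
|\hat g(\hat x(t),u(t))-y(t)|\le C\sqrt\eta\qquad\text{for all }t\ge0 .
\end{equation}

\emph{Step 4: the NodeREN and its certificate.} For $0<\tau\le1$ let $\hat P=\operatorname{diag}(\tau I,I,\tau I)$ and $\omega=\tau^{-2}$. Let $z^\circ=(G-J)^{-1}\nu^\circ$. As for $\nu^\circ$, its only nonzero entries are its first block $a^\circ$ and its last $q$ complex entries. Consider
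\begin{equation}\label{eq:rot}
\hat P\dot z=-\cA(z,\omega t)+(\sqrt2u,0,0),\qquad\hat y=\sqrt2a-u,\qquad z(0)=z^\circ+(0,x_0,0).
\end{equation}
Set $\xi=U(\omega t)(z-z^\circ)$ and $\Omega=U'(0)$. The maps $U,\hat P,G,J$ commute, since each multiplies every real or complex entry by a scalar. Hence
\begin{equation}\label{eq:lab}
\begin{aligned}
\hat P\dot\xi&=(\omega\hat P\Omega+J-G)\xi-B\varphi\bigl(B^\top\xi+\tilde b(\omega t)\bigr)+(\sqrt2u,0,0),\\
\hat y&=\sqrt2(\xi_a+a^\circ)-u,\qquad\xi(0)=(0,x_0,0),
\end{aligned}
\end{equation}
where $\xi_a$ is the first block of $\xi$. The function $\tilde b(\theta)=b(\theta)+B^\top U(\theta)z^\circ$ has at most $q+5$ positive frequencies.

By \eqref{eq:adm}, system \eqref{eq:lab} is a NodeREN with $D_{11}=0$ and $v=v_0\mathbf 1+\beta(B^\top\xi+\tilde b(\omega t))$. Only $b_v$ depends on time. Allowing for the state added when $n$ is odd, it has at most $6n+7q+10$ states. A linear change of coordinates turns the initial state into $(x_0,0)$ in the original variables.

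Let $\tilde w=w$ if $\phi=\sigma$, and $\tilde w=v-w$ if $\phi=\bar\sigma$. In both cases $\Delta\varphi=\alpha\Delta\tilde w$ and $\Delta w^\top(\Delta v-\Delta w)=\Delta\tilde w^\top(\Delta v-\Delta\tilde w)$. Take $\Lambda=(\alpha/\beta)I$. The matrix $\omega\hat P\Omega+J$ is skew-symmetric and $B^\top\Delta\xi=\Delta v/\beta$. So the left-hand side of \eqref{eq:lmi} equals
\[
-2\ip{\Delta\xi}{G\Delta\xi}+2\sqrt2\ip{\Delta\xi_a}{\Delta u}-\frac{2\alpha}{\beta}|\Delta\tilde w|^2
\le|\Delta u|^2-|\Delta\hat y|^2-2\rho|\Delta\xi|^2-\frac{2\alpha}{\beta}|\Delta\tilde w|^2,
\]
where we used \eqref{eq:port}. The map $(\Delta\xi,\Delta w)\mapsto(\Delta\xi,\Delta\tilde w)$ is linear and invertible, which gives \eqref{eq:goal}.

\emph{Step 5: tracking.} We use the standard corrector of averaging theory. Constants in this step may depend on $\eta$ and $\rho$, but not on $\tau,t,x_0,u$. The curve $z^*(t)=Z(\hat x(t),u(t))$ is uniformly bounded and Lipschitz. Thus, almost everywhere,
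\[
\hat P\dot z^*=(0,\hat f,0)+O(\tau)=-\bar\cA(z^*)+(\sqrt2u,0,0)+O(\tau).
\]
The function $W(z,\theta)=\int_0^\theta(\cA(z,\theta')-\bar\cA(z))\,d\theta'$ is periodic in $\theta$, uniformly Lipschitz in $z$, and bounded for bounded $z$. Define
\[
\tilde z=z^*-\omega^{-1}\hat P^{-1}W(z^*,\omega t)=z^*+O(\tau).
\]
Since $\frac d{dt}W(z^*,\omega t)=\omega(\cA(z^*,\omega t)-\bar\cA(z^*))+O(1)$ almost everywhere,
\[
\hat P\dot{\tilde z}=-\cA(\tilde z,\omega t)+(\sqrt2u,0,0)+O(\tau).
\]
Let $\Delta z=z-\tilde z$, with $z$ from \eqref{eq:rot}, and let $\mathcal V=\ip{\Delta z}{\hat P\Delta z}$. By \eqref{eq:mono},
\[
\dot{\mathcal V}\le-2\rho|\Delta z|^2+O(\tau)|\Delta z|\le-\rho\mathcal V+O(\tau^2).
\]
The $x$-block of $\Delta z(0)$ vanishes, so $\mathcal V(0)=O(\tau)$. Hence the $x$-block of $\Delta z$ is $O(\sqrt\tau)$ for all time.

Let $\Delta_F$ collect the $a$- and $\zeta$-blocks of $\Delta z$. Apply \eqref{eq:mono} with the $x$-block frozen, and use the Lipschitz bound for that block. This gives
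\[
\tau\tfrac d{dt}|\Delta_F|\le-\rho|\Delta_F|+O(\sqrt\tau).
\]
Together with \eqref{eq:reduced}, we obtain
\[
|\hat y(t)-y(t)|\le C\sqrt\eta+C'\bigl(\sqrt\tau+e^{-\rho t/\tau}\bigr)\qquad\text{for all }t\ge0,
\]
where $C$ is independent of $\eta,\rho,\tau$, and $C'$ is independent of $\tau$. Choosing $\eta$ small, then $\rho$ as in Step 2, and then $\tau$ small proves the theorem. \qed

\section{Proof of Theorem~\ref{th:main}}\label{ap:finite}

We first make the target strict. For $0<\lambda<1$ put $f_\lambda=f-\lambda x$ and $g_\lambda=(1-\lambda)g+\lambda Du$. Since $s$ is concave in $y$,
\[
2(1-\lambda)\Delta x^\top P\Delta f_\lambda\le s(\Delta u,\Delta g_\lambda)-\lambda s(\Delta u,D\Delta u)-2\lambda(1-\lambda)\Delta x^\top P\Delta x .
\]
So $(f_\lambda,g_\lambda)$ is strictly quadratically dissipative. Write $|x|_P=|P^{1/2}x|$. By \eqref{eq:diss} with $\Delta u=0$, both $|x|_P$ and $|x_\lambda|_P$ grow at rate at most $|f(0,u)|_P$, and $\frac d{dt}|x_\lambda-x|_P\le\lambda|x_\lambda|_P$. The outputs therefore converge as $\lambda\to0$, uniformly over $t\le T$, $|x_0|\le M$ and $u\in\mathcal U_M$. Fix a small $\lambda$, and apply Theorem~\ref{th:alltime} with a sufficiently small tolerance.

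Next write $b_v(t)=b_0+C_be^{\Omega_bt}\chi_0$, with $\Omega_b$ skew-symmetric of size at most $2q+10$. Replace it by $b_0+C_b\chi$, where $\dot\chi=(\Omega_b-\lambda'I)\chi$, $\chi(0)=\chi_0$ and $\lambda'>0$. The NodeREN is globally Lipschitz. By Gr\"onwall's inequality, its output changes by $O(\lambda')$ on $[0,T]$, uniformly in $x_0$ and $u$.

To certify the enlarged model, add $\mu|\Delta\chi|^2$ to the storage. The left-hand side of \eqref{eq:lmi} minus its right-hand side becomes a quadratic form independent of $\mu$, negative definite on the subspace $\Delta\chi=0$, minus $2\mu\lambda'|\Delta\chi|^2$. This is negative definite for large $\mu$.

With $\chi-\chi_0$ as the new state, the added states start at zero and all biases are constant. The total number of states is at most $6n+9q_0+20$. Larger architectures are filled with disconnected stable states and disconnected neurons. \qed

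\section{Proof of Theorem~\ref{th:nec}}\label{ap:nec}

We take $x_0=0$ and $T=1$. For each target and each $M$, universality gives a sequence of models whose outputs converge in $L_2(0,1)$, uniformly over $\mathcal U_M$. Static targets are regarded as systems of order $n$ by adding $\dot x=-x$.

\emph{Part 1).} Let $y=Du+\lambda h(|u|)$, where $h_k(r)=\max\{r-k+1,0\}$ for $k=1,\dots,p$. This target is quadratically dissipative for small $\lambda>0$, by Assumption~\ref{as:supply}. For any NodeREN,
\[
\hat y=y^\circ+G_{yu}*u+G_{yw}*w,\qquad v=v^\circ+G_{vu}*u+G_{vw}*w,
\]
where $y^\circ,v^\circ$ do not depend on $u$. The kernels are matrices over the commutative algebra of finite measures on $[0,1]$ under truncated convolution. Determinants below are taken in this algebra. They are continuous in the $L_1$ norm of the entries. By the Cauchy--Binet formula, a square matrix that factors through a smaller dimension has determinant zero. Write $\partial^2y[u]=y[u]+y[-u]-2y[0]$.

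Suppose $q<p$. Then $\partial^2\hat y[u]=G_{yw}*\partial^2w[u]$. So the matrix with columns $\partial^2\hat y[le_1]$, $l=1,\dots,p$, has determinant zero. For the target, this matrix is triangular with constant diagonal $2\lambda$. Its determinant is $(2\lambda)^pt^{p-1}/(p-1)!\ne0$, a contradiction.

Suppose $q<m$. Let $\mathcal L_i\subset L_2([0,1];\R^m)$ be the kernel of $u\mapsto G_{vu}*u$ for the $i$-th model. Decompose the constant function $e_c$ as $k_c^i+r_c^i$, with $k_c^i\in\mathcal L_i$ and $r_c^i\perp\mathcal L_i$. Passing to a subsequence, $k_c^i$ converges weakly to some $k_c$, for $c=1,\dots,m$.

The time reversal $\check r_c^i$ lies in the closure of the range of convolution by the $m\times q$ matrix $G_{vu}^\top$. Hence the matrix with columns $1*\check r_c^i$ has determinant zero. Convolution by the constant function $1$ is compact from $L_2$ to $C[0,1]$. If every $k_c$ were zero, these matrices would converge uniformly to $tI$, whose determinant is not zero. So $k_c\ne0$ for some $c$.

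The inputs $u^i=1*1*k_c^i$ belong to $\mathcal L_i$, are bounded by $1$, are $1$-Lipschitz, and converge uniformly to a nonzero limit. By uniqueness of solutions, the $i$-th model has the same $w$ for the inputs $u^i$, $-u^i$ and $0$. Thus $\partial^2\hat y[u^i]=0$. The first entry of $\partial^2y[u^i]$ is $2\lambda|u^i|$, which does not tend to zero. This is a contradiction.

\emph{Part 2).} Let $(A_0,B_0,C_0)$ be controllable and observable of order $n$, with $A_0$ Hurwitz. The target $\dot x=A_0x+B_0u$, $y=Du+\lambda C_0x$ is quadratically dissipative for small $\lambda>0$, with $P=\lambda P_0$ and $A_0^\top P_0+P_0A_0=-I$. Choose smooth inputs $u_e$, supported in $(0,\frac12)$ and linear in $e\in\R^n$, that steer $0$ to $x(\frac12)=e$.

The model state at time $\frac12$ is continuous in $e$. If $N<n$, the Borsuk--Ulam theorem gives a unit vector $e$ for which $u_e$ and $u_{-e}$ lead to the same model state. The two model outputs then agree on $[\frac12,1]$. The two target outputs differ there by $2\lambda C_0\exp(A_0(t-\frac12))e$. By observability, its $L_2$ norm is bounded away from zero over all unit vectors $e$, a contradiction.

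\emph{Part 3).} Suppose that $\sigma$ and $\bar\sigma$ are both doubling with constant $H_0\ge1$. Put $\Theta=(1+H_0)^2$ and
\[
d(v,v')=(\sigma(v)-\sigma(v'))(\bar\sigma(v)-\bar\sigma(v'))\ge0 .
\]
For any $v_1,v_2,v_3$, one of the intervals with endpoints $v_1,v_2$ and $v_2,v_3$ contains the left or right half of the interval with endpoints $v_1,v_3$. Doubling at the midpoint gives $d(v_1,v_3)\le\Theta(d(v_1,v_2)+d(v_2,v_3))$.

For two inputs define $\mathcal D(u,u')=\int_0^1s(\Delta u,\Delta\hat y)\,dt$. For an IQC-NodeREN of any size,
\[
\mathcal D(u,u')=\Delta\xi(1)^\top\hat P\Delta\xi(1)+\int_0^1\mathcal Q(\Delta\xi,\Delta w,\Delta u)\,dt+2\sum_c\Lambda_{cc}\int_0^1d(v_c,v_c')\,dt,
\]
where $\mathcal Q$ is the positive definite gap in \eqref{eq:lmi}. Nonnegative quadratic forms of differences satisfy the same three-point inequality with constant $2$. Hence
\begin{equation}\label{eq:quasi}
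\mathcal D(u_1,u_3)\le\Theta\bigl(\mathcal D(u_1,u_2)+\mathcal D(u_2,u_3)\bigr).
\end{equation}
This passes to $L_2$ limits, so it suffices to find a target that violates it.

Let $R'\succ0$ be the matrix of the form $s(u,Du)$, and let $S'=S+D^\top Q$. Since $(Q,S)\ne(0,0)$, there is $y_0$ with $(Qy_0,S'y_0)\ne(0,0)$. Choose $u_0$ and a scalar $\pi_1$ with $u_0^\top R'u_0=1$ and $S'y_0=\pi_1R'u_0$. Put $\pi_2=-y_0^\top Qy_0\ge0$ and $\ell(u)=u_0^\top R'u$. Then $(\pi_1,\pi_2)\ne(0,0)$, and
\[
s(u,Du+ry_0)\ge\ell(u)^2+2\pi_1r\ell(u)-\pi_2r^2,
\]
with equality for $u\in\R u_0$. The concave polynomial $1+2\pi_1k-\pi_2k^2$ has a real root $k_1$, and is nonnegative between $0$ and $k_1$. Therefore
\[
y=Du+k_1\min\{\ell(u),0\}\,y_0
\]
is quadratically dissipative. For the constant inputs $u_1=-\Theta u_0$, $u_2=0$ and $u_3=u_0$, this target has
\[
\mathcal D(u_1,u_2)=0,\qquad\mathcal D(u_2,u_3)=1,\qquad\mathcal D(u_1,u_3)=1+\Theta(1+\pi_2k_1^2)>\Theta .
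\]
This contradicts \eqref{eq:quasi}. \qed

\section{Proofs of the Corollaries}\label{ap:cor}

\emph{Corollary~\ref{co:any}.} Multiply $f$ and $g$ by a cutoff equal to $1$ on the trajectories. They become compactly supported and $L$-Lipschitz for some $L$. Let $k=L+1$, and consider the system of order $n+1$
\[
\dot r=k(1-r),\qquad\dot x'=-kx'+\lambda f(x'/\lambda,u),\qquad y=g(x'/\lambda,u),
\]
where $\lambda$ is the projection of $1-r$ onto $[e^{-kT},1]$. From $(x',r)(0)=(x_0,0)$ we get $\lambda=e^{-kt}$ and $x'=e^{-kt}x$ on $[0,T]$, so the output is unchanged.

The right-hand sides are globally Lipschitz, and $\lambda f(x'/\lambda,u)$ is $L$-Lipschitz in $x'$. Hence, for some $C>0$,
\[
2\ip{\Delta x'}{\Delta\dot x'}\le-|\Delta x'|^2+C\bigl(|\Delta r|^2+|\Delta u|^2\bigr),\qquad
|\Delta y|^2\le C\bigl(|\Delta x'|^2+|\Delta r|^2+|\Delta u|^2\bigr).
\]
The storage $C|\Delta x'|^2+(C^2+C)|\Delta r|^2$ then proves quadratic dissipativity for $s=(C^2+C)|u|^2-|y|^2$. Theorem~\ref{th:main} with order $n+1$ gives a close IQC-NodeREN, which is a C-NodeREN. \qed

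\medskip
\emph{Corollary~\ref{co:shatter}.} By Assumption~\ref{as:supply}, there is $\lambda>0$ such that
\[
\dot x=-x,\qquad y=Du+\lambda h(x,u)e_1
\]
is quadratically dissipative, with $P=I$, for every $1$-Lipschitz function $h$. Choose at least $c\,\eps^{-(n+m)}$ experiments for which the points $(e^{-1}x_0^l,u^l)$ are at mutual distance at least $4\eps/\lambda$. The values $2\eps\omega_l/\lambda$ at these points extend to a $1$-Lipschitz function $h$. Apply Theorem~\ref{th:main} to this target with $M=T=1$. \qed

\end{document}
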